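\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\pth}[1]{\left( #1 \right)}
\newcommand{\sth}[1]{\left\{ #1 \right\}}
\newcommand{\calE}{{\mathcal{E}}}
\newcommand{\calX}{{\mathcal{X}}}
\newcommand{\calY}{{\mathcal{Y}}}
\newcommand{\bfX}{{\mathbf{X}}}
\newcommand{\bfY}{{\mathbf{Y}}}
\newcommand{\bfx}{{\mathbf{x}}}
\newcommand{\bfy}{{\mathbf{y}}}
\newcommand{\id}{{\mathrm{id}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Finite-Sample Bounds for Image Registration\\ from a Trace Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample achievability theorem of Raman and Varshney for image registration with the Feinstein decoder. The original argument separates the fixed pixels of a wrong alignment from the moving ones, and uses Sanov's theorem, a three-coloring, a change of measure, and a refined tail estimate. We replace these steps by one Chernoff bound, evaluated as a product of traces. The resulting inequality is stronger. In particular it has a positive exponent, whereas the exponent in the original statement is zero. We then use traces to derive the same authors' bounds on the maximum mutual information and maximum likelihood decoders for delay estimation, without counting Markov types.
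\end{abstract}

\section{Introduction}

Registering two images means recovering the transformation that brings their pixels into correspondence. A basic question is how many pixels this takes when the images are noisy and the error probability is prescribed. For memoryless models, the large-sample behavior was studied by Stein, Ziv, and Merhav for cyclic delays \cite{SteinZM1996} and by Raman and Varshney for images \cite{RamanV2018}. These works show that the maximum mutual information (MMI) decoder has the error exponent of the maximum likelihood (ML) decoder.

Raman and Varshney later turned to finite resolution \cite{RamanV2020}. Their main result, \cite[Thm.~2]{RamanV2020}, bounds the error probability of a threshold decoder in the style of Feinstein \cite{Feinstein1954}. The difficulty is that the pixel pairs formed by a wrong alignment are dependent. Their proof, the only one we know, divides the threshold between the fixed and the moving pixels. It treats the fixed pixels by Sanov's theorem and a Lagrangian computation. It splits the moving pixels into three color classes, changes measure in each, and applies a consequence of the Berry-Esseen theorem due to Polyanskiy, Poor, and Verd\'u \cite[Lem.~47]{PolyanskiyPV2010}.

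The same dependence has been studied in graph and database alignment. Cullina and Kiyavash \cite{CullinaK2017}, and Cullina, Mittal, and Kiyavash \cite[Lems.~2--4]{CullinaMK2018}, analyze ML decoding by factoring a generating function over the cycles of a permutation and bounding long cycles by cycles of length two. We borrow this idea. Shirani, Garg, and Erkip \cite[Lem.~3]{ShiraniGE2020} combine a Chernoff bound with the Cauchy-Schwarz inequality for a permutation with a single cycle. Their computation is close to the case $\lambda = 1/2$ of our Lem.~\ref{lem:trace}, and that lemma is also a special case of Finner's generalized H\"older inequality \cite{Finner1992}. We therefore claim no novelty for the lemma, which we prove directly.

In this paper we show that this one inequality does the work of all the steps above. The probabilistic argument consists of Lem.~\ref{lem:trace} and Thm.~\ref{thm:main}. Its only non-elementary input is the classical Berry-Esseen theorem, applied once, to the correct alignment.

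The statement to be proved needs some care. The exponent $D^*$ in \cite[Thm.~2]{RamanV2020} is zero by Jensen's inequality, so the bound as printed exceeds one as soon as there are three candidate transformations. Proving only that inequality would say little. One can give it content by keeping the threshold and finding a positive exponent, or by raising the threshold so that the Sanov exponent becomes positive. We prove both versions, in Cor.~\ref{cor:exponent} and Thm.~\ref{thm:RV}. The latter includes the original statement, up to a misprinted constant (Remark~\ref{rem:printed}).

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:aware} proves the achievability theorem and the resulting condition on the resolution. Sec.~\ref{sec:delay}, which is independent of Sec.~\ref{sec:aware}, gives short proofs of the delay estimation results of \cite{RamanV2020}. Sec.~\ref{sec:conclusion} concludes.

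\section{System Model} \label{sec:model}

We use the model of \cite{RamanV2020}, with natural logarithms. Two aligned images $\bfX, \tilde{\bfY}$ consist of $n$ i.i.d.\ pixel pairs $(X_i,\tilde{Y}_i)$ with law $p$ on $\calX\times\calY$, where $\calX,\calY \subseteq [r]$ are the supports of the marginals $p_X,p_Y$. As in \cite{RamanV2020}, the lautum information $L = D(p_Xp_Y\|p)$ is finite, that is, $p$ is positive on $\calX\times\calY$. We exclude the case $p = p_Xp_Y$, in which there is nothing to register. Thus $L>0$ and $r \geq 2$.

The candidate transformations form a known set $\Pi = \{\pi_1,\dots,\pi_M\}$ of $M \geq 2$ permutations of $[n]$. We do not need $\Pi$ to be a group. Write $\bfy_\pi = (y_{\pi(i)})_{i\in[n]}$. The correct registration $\pi^*$ is uniform on $\Pi$ and independent of $(\bfX,\tilde{\bfY})$. A decoder $\Phi$ observes $\bfX$ and the image $\bfY$ defined by $\bfY_{\pi^*} = \tilde{\bfY}$, and $P_e(\Phi)$ is the probability that it fails to output $\pi^*$.

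A wrong candidate $\pi$ produces the image $\bfY_\pi = \tilde{\bfY}_\sigma$, where $\sigma = (\pi^*)^{-1}\circ\pi$ belongs to
\[
\Sigma = \sth{\pi_j^{-1}\circ\pi_i : i \neq j}.
\]
Let $\gamma_n n$ be the largest number of fixed points of a member of $\Sigma$, so that $\gamma_n<1$. Let $\kappa_\sigma$ be the number of cycles of $\sigma$, and put $\kappa = \max_{\sigma\in\Sigma}\kappa_\sigma$.

Finally, put $p_\pi(\bfx,\bfy) = \prod_i p(x_i,y_{\pi(i)})$. The decoder $\Phi_{\text{ML}}$ maximizes $p_\pi(\bfX,\bfY)$ over $\Pi$ and has the smallest possible error probability. The decoder $\Phi_{\text{MMI}}$ maximizes the empirical mutual information $\hat{I}(\bfX;\bfY_\pi)$. Ties are broken arbitrarily.

\section{Channel-Aware Registration} \label{sec:aware}

\subsection{Cumulants of Information Density}

Let $\imath(x;y) = \log \frac{p(x,y)}{p_X(x)p_Y(y)}$, and write $\imath$ for $\imath(X;Y)$ with $(X,Y)\sim p$. Set
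\[
I = \expect{\imath}, \quad V = \expect{(\imath-I)^2}, \quad T = \expect{|\imath-I|^3}, \quad B = \frac{6T}{V^{3/2}}, \quad \Lambda(s) = \log\expect{e^{s\imath}}.
\]
Our assumptions give $I,V>0$. The function $\Lambda$ is convex, with $\Lambda(-1) = \Lambda(0) = 0$ and $\Lambda'(-1) = -L$. Together with Jensen's inequality, this gives
\begin{equation} \label{eqn:signs}
\Lambda(\lambda) \geq \lambda I \geq 0 \geq \Lambda(2\lambda-1), \qquad 0\leq\lambda\leq \tfrac12.
\end{equation}

Let $S_\sigma = \sum_{i=1}^n \imath(X_i;\tilde{Y}_{\sigma(i)})$. The terms of $S_{\id}$ are i.i.d. So, with $Q$ the standard Gaussian tail function, the Berry-Esseen theorem \cite[Sec.~XVI.5]{Feller1971} states that for every real $\delta$,
\begin{equation} \label{eqn:BE}
\prob{S_{\id} < \delta} \leq Q(\tau) + \frac{B}{\sqrt{n}}, \qquad \tau = \frac{nI-\delta}{\sqrt{nV}}.
\end{equation}

\subsection{The Feinstein Decoder and Wrong Alignments}

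Given a threshold $\delta$, the Feinstein decoder $\Phi_F$ outputs the first $\pi$ in the list $\pi_1,\dots,\pi_M$ for which $\sum_i \imath(X_i;Y_{\pi(i)}) \geq \delta$. If there is none, we count an error. The score of the correct candidate is $S_{\id}$, and that of a wrong one is $S_\sigma$ for some $\sigma\in\Sigma$. The next lemma is all that we need to know about the latter.

\begin{lemma} \label{lem:trace}
If $\sigma$ has $k$ fixed points, then for every real $\lambda$,
\[
\log \expect{e^{\lambda S_\sigma}} \leq k\Lambda(\lambda) + \frac{n-k}{2}\Lambda(2\lambda-1).
\]
\end{lemma}
\begin{IEEEproof}
For $z=(x,y)$ and $z'=(x',y')$, define the matrix $K(z,z') = \sqrt{p(z)p(z')}\,e^{\lambda\imath(x;y')}$. Then
\[
\expect{e^{\lambda S_\sigma}} = \sum_{z_1,\dots,z_n}\prod_{i=1}^n K(z_i,z_{\sigma(i)}) = \prod_{C} \tr K^{|C|},
\]
where $C$ runs over the cycles of $\sigma$. A fixed point contributes $\tr K = e^{\Lambda(\lambda)}$. By the Cauchy-Schwarz inequality and submultiplicativity of the Frobenius norm, a cycle of length $\ell\geq2$ contributes $\tr K^\ell \leq \|K\|_F\|K^{\ell-1}\|_F \leq \|K\|_F^\ell$. Finally,
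\[
\|K\|_F^2 = \sum_{x,y'} p_X(x)p_Y(y')\,e^{2\lambda\imath(x;y')} = e^{\Lambda(2\lambda-1)}.
\]
\end{IEEEproof}

\subsection{Achievability Bounds}

\begin{theorem} \label{thm:main}
For every threshold $\delta$ and every $\lambda\in[0,\frac12]$,
\begin{equation} \label{eqn:main}
P_e(\Phi_F) \leq Q(\tau) + \frac{B}{\sqrt{n}} + \frac{M-1}{2}\exp\pth{-\lambda\delta + \gamma_n n\Lambda(\lambda) + \frac{(1-\gamma_n)n}{2}\Lambda(2\lambda-1)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
When $\pi^*=\pi_j$, an error requires that $\pi_j$ miss the threshold or that one of its $j-1$ predecessors reach it. The average of $j-1$ is $(M-1)/2$. The union bound and Markov's inequality therefore give
\[
P_e(\Phi_F) \leq \prob{S_{\id}<\delta} + \frac{M-1}{2}\,e^{-\lambda\delta}\max_{\sigma\in\Sigma}\expect{e^{\lambda S_\sigma}}.
\]
Apply \eqref{eqn:BE} and Lem.~\ref{lem:trace}. By \eqref{eqn:signs}, the bound in the lemma is nondecreasing in $k$, so $k$ may be replaced by $\gamma_n n$.
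\end{IEEEproof}

The remaining results of this section come from choosing $\lambda$. First we keep the threshold at the level used in \cite{RamanV2020}, without its logarithmic margin. Define
\[
F(\gamma) = \max_{0\leq\lambda\leq1/2}\sth{\gamma\pth{\lambda I-\Lambda(\lambda)} - \frac{1-\gamma}{2}\Lambda(2\lambda-1)}.
\]

\begin{corollary} \label{cor:exponent}
The function $F$ is positive and nonincreasing on $[0,1)$. If $\delta\geq\gamma_n nI$, then
\begin{equation} \label{eqn:exponent}
P_e(\Phi_F) \leq Q(\tau) + \frac{B}{\sqrt{n}} + \frac{M-1}{2}\,e^{-nF(\gamma_n)}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The expression in braces vanishes at $\lambda=0$ and has slope $(1-\gamma)L>0$ there. It is nonincreasing in $\gamma$ by \eqref{eqn:signs}. The bound is \eqref{eqn:main} at the maximizing $\lambda$.
\end{IEEEproof}

This improves \cite[Thm.~2]{RamanV2020} term by term: one summand and a polynomial factor disappear, and the exponent is positive. To recover the original form of the bound for higher thresholds too, with its constants and at every $n$, we need to compare an exponential with an inverse square root. The next lemma serves only that purpose.

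\begin{lemma} \label{lem:compare}
For all $m>0$, we have $e^{m\Lambda(-1/3)/2} \leq \pth{\frac94+\frac{6T}{V}}\big/\sqrt{mV}$.
\end{lemma}
\begin{IEEEproof}
Let $u = e^{-\imath/3}$ and $\rho = \expect{u} = e^{\Lambda(-1/3)}$. Note that $\expect{u^3}=1$ and $|1-u|\geq|\imath|/(3+|\imath|)$. With $a^2 = \expect{\imath^2}$ and $b^3 = \expect{|\imath|^3}$,
\[
3(1-\rho) = \expect{(1-u)^2(u+2)} \geq 2\,\expect{\frac{\imath^2}{(3+|\imath|)^2}} \geq 2\pth{\frac3a+\frac{b^3}{a^3}}^{-2} \geq \frac{2V}{(3+8T/V)^2}.
\]
The second inequality is Jensen's, for $s\mapsto(3+s)^{-2}$ with weights $\imath^2/a^2$. The third uses $a^2=V+I^2$ and $b\leq T^{1/3}+I$, which give $b/a \leq T^{1/3}/\sqrt{V}+1 \leq 2T^{1/3}/\sqrt{V}$. Now use $\rho^m \leq e^{-m(1-\rho)} \leq 1/(em(1-\rho))$ and $\frac{3}{2e}<\frac{9}{16}$.
\end{IEEEproof}

Let $D(t) = \sup_{\lambda\geq0}\sth{\lambda t-\Lambda(\lambda)}$ be the exponent of the upper tail of $\imath$. It is positive for $t>I$, and $D(I)$ is the constant $D^*$ of \cite{RamanV2020}. We read $0\cdot\infty$ as $0$.

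\begin{theorem} \label{thm:RV}
Let $M = 2cn^\alpha+1$, $t\geq I$, and $\delta \geq 3\alpha\log n + \gamma_n nt + 3\log c$. Then
\begin{equation} \label{eqn:RV}
P_e(\Phi_F) \leq Q(\tau) + \frac{B}{\sqrt{n}} + \frac{6\sqrt3}{\sqrt{(1-\gamma_n)nV}}\pth{\frac{\log2}{\sqrt{2\pi}}+\frac{12T}{V}} + \frac{M-1}{2}(\gamma_n n+1)^{|\calX||\calY|}e^{-\gamma_n nD(t)}.
\end{equation}
For $t=I$, the third term may be omitted.
\end{theorem}
\begin{IEEEproof}
Put $N = \frac{M-1}{2} \geq \frac12$ and $k=\gamma_n n$. If $k=0$, take $\lambda=0$ in \eqref{eqn:main}. Suppose $k\geq1$, and let $h(\lambda)=\lambda t-\Lambda(\lambda)$, a concave function with $h(0)=0$. As $\delta\geq3\log N+kt$, the last term of \eqref{eqn:main} is at most
\begin{equation} \label{eqn:last}
N^{1-3\lambda}\,e^{-kh(\lambda)}\,e^{(n-k)\Lambda(2\lambda-1)/2}.
\end{equation}
If $h(1/3)\geq0$, take $\lambda=1/3$. By Lem.~\ref{lem:compare} and $6\sqrt3\log2/\sqrt{2\pi}>9/4$, the quantity \eqref{eqn:last} is at most the third term of \eqref{eqn:RV}.

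If $h(1/3)<0$, as is the case for $t=I$, then by concavity $h(\lambda)=D(t)$ for some $\lambda\in[0,1/3)$. For this $\lambda$, \eqref{eqn:last} is at most $2Ne^{-kD(t)}$, which is at most the fourth term of \eqref{eqn:RV}.
\end{IEEEproof}

\begin{remark} \label{rem:printed}
The case $t=I$ is \cite[Thm.~2]{RamanV2020}. That paper uses the letter $B$ for two constants: $6T/V^{3/2}$ in its Berry-Esseen bound (Lem.~3) and $6T/V$ in the theorem. We have given the second term of \eqref{eqn:RV} the former, from which it is derived, and the third term the latter. We have also kept in the third term the factor $1/\sqrt{V}$ that appears in \cite[Lem.~5]{RamanV2020} but not in the printed theorem. This factor plays no role at $t=I$, where we do not need the third term.
\end{remark}

We next obtain the condition on the resolution in \cite[Cor.~1]{RamanV2020}. The constant $\Delta$ there contains $(1-\gamma_n)^{-1/2}$, so it is independent of $n$ only when $\gamma_n$ stays away from one. We make this assumption explicit. We need neither the side condition on $D^*$ imposed there nor the term $3\alpha\log n$.

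\begin{corollary} \label{cor:resolution}
Let $M\leq2cn^\alpha+1$, $\gamma_n\leq\bar\gamma<1$, and $0<\epsilon<1$. There is a constant $\Delta$, depending only on $p,c,\alpha,\bar\gamma,\epsilon$, such that the threshold $\delta=\gamma_n nI$ gives $P_e(\Phi_F)<\epsilon$ whenever
\begin{equation} \label{eqn:resolution}
(1-\gamma_n)nI \geq \sqrt{nV}\,Q^{-1}(\epsilon)+\Delta.
\end{equation}
\end{corollary}
\begin{IEEEproof}
By Cor.~\ref{cor:exponent}, $P_e(\Phi_F)\leq Q(\tau)+C_0/\sqrt{n}$, where $C_0 = B+\sup_n cn^{\alpha+1/2}e^{-nF(\bar\gamma)}<\infty$. Let $\eta$ be a Lipschitz constant of $Q^{-1}$ on $[\epsilon/2,\epsilon]$. Choose $\Delta>\eta C_0\sqrt{V}$ so large that \eqref{eqn:resolution} fails for all $n<(2C_0/\epsilon)^2$. Then \eqref{eqn:resolution} implies $\tau > Q^{-1}(\epsilon)+\eta C_0/\sqrt{n} \geq Q^{-1}(\epsilon-C_0/\sqrt{n})$.
\end{IEEEproof}

For illustration, take uniform binary pixels and a binary symmetric channel with crossover probability $0.1$. As in the example of \cite{RamanV2020}, let $\gamma_n=n^{-1/2}$ and $M=n^5$. Here $e^{\Lambda(s)} = 0.9(1.8)^s+0.1(0.2)^s$. For a $32\times32$ image, the choice $\lambda=1/4$ gives $nF(\gamma_n)>54.9$. All wrong alignments together thus contribute less than $10^{-9}$ to \eqref{eqn:exponent}.

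\section{Universal Delay Estimation: Traces over Cycles} \label{sec:delay}

Now let $\Pi$ be a set of cyclic shifts, so that $M\leq n$. In \cite[Thms.~3, 4]{RamanV2020}, the MMI and ML decoders are compared by counting Markov types on each cycle with Whittle's formula. We compare each of them directly with the quantity
\[
\calE = -2\log\|A\|, \qquad A(x,y)=\sqrt{p(x,y)},
\]
where $\|A\|$ is the largest singular value of $A$. This is the dependence measure $J_{1/2}$ of Lapidoth and Pfister \cite{LapidothP2016}. The matrix $A$ and the traces of the powers of $AA^{\mathsf T}$ appear in \cite{CullinaMK2018}.

\subsection{Pairwise Errors}

\begin{lemma} \label{lem:MMI}
For every permutation $\sigma$,
\[
\prob{\hat{I}(\bfX;\tilde{\bfY}_\sigma)\geq\hat{I}(\bfX;\tilde{\bfY})} \leq (n+1)^{2r^2}r^{\kappa_\sigma}e^{-n\calE}.
\]
\end{lemma}
\begin{IEEEproof}
Take $(\bfx,\bfy)$ in the event, and let $q$ and $q'$ be the joint types of $(\bfx,\bfy)$ and $(\bfx,\bfy_\sigma)$. They have the same marginals, so $H_{q'}(X|Y)\leq H_q(X|Y)$. By Jensen's inequality, and since $\sqrt{q_X}$ and $\sqrt{q_Y}$ are unit vectors,
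\[
\mathbb{E}_q[\log p]+H_q(Y|X)+H_q(X|Y) = 2\,\mathbb{E}_q\left[\log\frac{\sqrt{p\,q_Xq_Y}}{q}\right] \leq 2\log\sum_{x,y}\sqrt{q_X(x)}\,A(x,y)\sqrt{q_Y(y)} \leq -\calE.
\]
Hence
\[
p_{\id}(\bfx,\bfy) \leq e^{-n\calE}e^{-nH_q(Y|X)}e^{-nH_{q'}(X|Y)} = e^{-n\calE}\prod_{i=1}^n q(y_i|x_i)\,q'(x_i|y_{\sigma(i)}).
\]
Fix $q$ and $q'$, define the conditional laws arbitrarily at letters that do not occur, and sum the last product over all $(\bfx,\bfy)$. The result is $\prod_C\tr R^{|C|}$, where $R(y',y)=\sum_x q'(x|y')q(y|x)$ and $C$ runs over the cycles of $\sigma$. The matrix $R$ is stochastic, so each trace is at most $r$. There are at most $(n+1)^{2r^2}$ pairs $(q,q')$.
\end{IEEEproof}

For the converse we show that exact ties in likelihood are already frequent enough. The argument is an instance of reflection positivity, a method from statistical mechanics \cite{FrohlichILS1978}.

\begin{lemma} \label{lem:ML}
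For every permutation $\sigma$ without fixed points,
\[
\sum_{\bfx,\bfy}\min\sth{p_{\id}(\bfx,\bfy),\,p_\sigma(\bfx,\bfy)} \geq (n+1)^{-(r-1)^2}e^{-n\calE}.
\]
\end{lemma}
\begin{IEEEproof}
Regard the $2n$ pixel positions as vertices. Join $x_i$ to $y_i$ by a blue edge and to $y_{\sigma(i)}$ by a red edge. The graph is a union of even cycles with alternating colors. Cut each cycle at two opposite vertices into a left and a right path. The reflection exchanging these paths maps $x$-vertices to $x$-vertices and swaps the colors.

Write $(\bfx,\bfy)$ as $(w,u,v)$. Here $w$ lists the values at the cut vertices, $u$ those inside the left paths, and $v$ those inside the right paths, in mirror order. Let $f_w(u)$ and $g_w(u)$ be the products of $p$ over the blue and the red edges of the left paths, respectively. Then
\[
p_{\id} = f_w(u)g_w(v), \qquad p_\sigma = g_w(u)f_w(v).
\]
Put $\theta_w=f_w/g_w$ and $h_w=\sqrt{f_wg_w}$. Whenever $\theta_w(u)=\theta_w(v)$, both likelihoods equal $h_w(u)h_w(v)$. So if each function $\theta_w$ takes at most $J$ values, the Cauchy-Schwarz inequality gives
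\[
\sum\min\sth{p_{\id},p_\sigma} \geq \sum_w\sum_\theta\Big(\sum_{u:\,\theta_w(u)=\theta}h_w(u)\Big)^2 \geq \frac1J\sum_w\Big(\sum_u h_w(u)\Big)^2 = \frac1J\sum\sqrt{p_{\id}\,p_\sigma}.
\]
The last sum equals $\prod_C\tr(AA^{\mathsf T})^{|C|}$, which is at least $\|A\|^{2n}=e^{-n\calE}$.

It remains to bound $J$. The value $\theta_w(u)$ is determined by the matrix $d$ whose entry $d(x,y)$ is the number of blue left edges with values $(x,y)$ minus the number of red ones. There are $n$ left edges, so each entry ranges over $n+1$ integers. Each interior vertex meets one edge of each color, so the row and column sums of $d$ depend only on $w$. Thus $J\leq(n+1)^{(r-1)^2}$.
\end{IEEEproof}

\subsection{Comparison of the Decoders}

\begin{theorem} \label{thm:delay}
For any set of $M\geq2$ delays,
\[
M^{-1}(n+1)^{-(r-1)^2}e^{-n\calE} \leq P_e(\Phi_{\text{ML}}) \leq P_e(\Phi_{\text{MMI}}) \leq M(n+1)^{2r^2}r^{\kappa}e^{-n\calE}.
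\]
\end{theorem}
\begin{IEEEproof}
On every observation, a decoder rejects at least one of $\pi_1,\pi_2$. So its error probability is at least $M^{-1}\sum\min\sth{p_{\pi_1},p_{\pi_2}}$, and Lem.~\ref{lem:ML} applies with $\sigma=\pi_1^{-1}\circ\pi_2$. The middle inequality is the optimality of ML. The last follows from Lem.~\ref{lem:MMI} and the union bound.
\end{IEEEproof}

In particular, when $\kappa=o(n)$, both decoders have error exponent $\calE$. This is the exponent denoted $\calE^*$ in \cite{RamanV2020}, where $\kappa=o(n/\log n)$ is assumed. The next corollary consists of Thm.~3, Thm.~4, and Cor.~2 of that paper, written multiplicatively.

\begin{corollary} \label{cor:delay}
With $G=(1+n/\kappa)^\kappa$,
\begin{gather*}
P_e(\Phi_{\text{MMI}}) \leq \kappa\,r^\kappa(n+1)^{r^3}G^{r^2(r+1)}e^{-n\calE}, \qquad P_e(\Phi_{\text{ML}}) \geq r^\kappa G^{-r^2}e^{-n\calE}, \\
1 \leq \frac{P_e(\Phi_{\text{MMI}})}{P_e(\Phi_{\text{ML}})} \leq \kappa\,(n+1)^{r^3}G^{r^2(r+2)}.
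\end{gather*}
\end{corollary}
\begin{IEEEproof}
We have $G\geq n+1\geq M$ and $G^{r-1}\geq2^{\kappa(r-1)}\geq r^\kappa$. The first bound follows from Thm.~\ref{thm:delay} because $2r^2\leq r^3$. The second follows because $M(n+1)^{(r-1)^2}r^\kappa\leq G^{r^2-r+1} \leq G^{r^2}$. Dividing gives the third.
\end{IEEEproof}

\section{Conclusion} \label{sec:conclusion}

The moment generating function of a misaligned score is a product of traces, and the Frobenius norm controls every cycle of length at least two. This suffices for the achievability theorem of \cite{RamanV2020}. It also shows that wrong alignments contribute an exponentially small error when their number is polynomial and the fraction of fixed pixels stays away from one. For delay estimation, similar products of traces bound the ratio of the MMI and ML error probabilities by $r^\kappa$ times a polynomial in $n$. We have not determined whether the factor $r^\kappa$ is needed, and the polynomial factors in Thm.~\ref{thm:delay} have not been optimized.

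\end{document}
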